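# Constant Noise Parameters Are Universal for Diffusion Targeted Generation on Closed Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu, Tan, Ong and Tsang fine-tune a frozen diffusion sampler by learning a mean and a covariance for the noise of each step. These parameters never see the current sample, and the authors suspect that they are too weak to retain diversity. We ask which distributions such parameters can produce. We prove that if the data are supported on any compact connected smooth submanifold without boundary, then the exact-denoiser sampler approximates **every** distribution on that submanifold as the final noise level tends to zero. No genericity is assumed, and only one covariance matrix has to change. A scalar covariance suffices for every data law exactly when the manifold is not an orthogonal product. The geometric core is that alternating translations with nearest-point projection approximates every measurable self-map of a manifold that is not a product. We also prove universality for generic finite training sets, and show that any positive noise floor destroys it.

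## 1 Introduction

A diffusion model can be steered without changing its weights. Lyu et al. [2024] replace the standard noise of step $k$ by $\mathcal N(\mu_k,\Sigma_k)$ and learn these constants from black-box scores. They note that diversity may suffer, suggest that constant parameters may be the cause, and propose state-dependent parameters as a remedy.

This raises a question that, to our knowledge, has not been studied. *Which output distributions can constant noise parameters produce?* The class looks small. Every sample receives the same shifts, so there is no evident way to keep two distant groups of samples and discard those in between. For Gaussian data, every output is Gaussian.

Existing theory does not settle the question. Exact fine-tuning methods learn a state-dependent drift [Domingo-Enrich et al., 2024] or a non-Gaussian noise law [Eyring et al., 2025]. Universality theorems for flows assume trainable weight matrices, or vector fields that are generic or designed for the purpose (Appendix D). Here the data dictate the nonlinearity, and the control only translates its argument.

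We show that the curvature of the data manifold supplies what is missing. Our contributions are these:

- For data on any closed manifold, constant noise parameters approximate every law on that manifold (Theorem 4.3). Non-scalar covariances are needed only for orthogonal products, and one rank-one term is then enough.
- A deep network with identity weights, trainable biases and the projection onto a closed manifold as its activation is a universal approximator on that manifold, unless the manifold is a product (Theorem 4.4).
- Any reweighting of $N$ generic training points needs at most $\binom N2+1$ tuned steps (Theorem 4.5). With a positive noise floor, even two-point laws are out of reach (Theorem 4.6).

## 2 Notation and Symbols

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $W_2$ for the quadratic Wasserstein distance.

A *closed manifold* $M\subset\mathbb R^d$ is a compact connected $C^\infty$ submanifold without boundary, of dimension $m\ge1$. It *splits* if $M=M_1\times M_2$ in an orthogonal decomposition of $\mathbb R^d$, with neither factor a point. The factors are smooth retracts of $M$, hence closed manifolds. So every closed manifold is a product of ones that do not split.

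The second fundamental form is $\mathrm{II}$. For $u\in\mathbb R^d$, the symmetric operator $A_u$ on $T_xM$ is defined by $\langle A_uv,w\rangle=\langle\mathrm{II}(v,w),u\rangle$. The flow of a vector field $Z$ is $e^{tZ}$, its $k$-jet at $x$ is $j^kZ(x)$, and $(\operatorname{ad}Z)W=[Z,W]=\nabla_ZW-\nabla_WZ$.

Let $S$ be a closed manifold or a finite set. A point $x$ is *regular* if $z\mapsto|z-x|^2$ has a unique minimizer $\pi(x)$ on $S$ and, in the manifold case, this minimum is nondegenerate. The regular points form an open neighbourhood of $S$ on which $\pi$ is a smooth submersion. If $x$ is regular, every point of the segment $[x,\pi(x)]$ is regular and projects to $\pi(x)$.

## 3 Approach

### 3.1 The Sampler with Constant Noise Parameters

Let the data law $p$ have compact support $S$, and put $R=\max_{z\in S}|z|$. The exact denoiser is
$$D_\sigma(x)=\frac{\int z\,e^{-|z-x|^2/2\sigma^2}\,dp(z)}{\int e^{-|z-x|^2/2\sigma^2}\,dp(z)}.$$
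For a schedule $\sigma_0>\dots>\sigma_K>0$, put $\gamma_k=\sigma_k^2/\sigma_{k-1}^2$, $\tilde\sigma_k^2=(1-\gamma_k)\sigma_k^2$ and $\tilde\sigma_0=\sigma_0$. With the first-order DPM-Solver++ SDE step [Lu et al., 2022], the scheme of Lyu et al. reads
$$x_0=\tilde\sigma_0\xi_0,\qquad x_k=\gamma_kx_{k-1}+(1-\gamma_k)D_{\sigma_{k-1}}(x_{k-1})+\tilde\sigma_k\xi_k, \tag{1}$$
where the $\xi_k\sim\mathcal N(\mu_k,\Sigma_k)$ are independent. The variance-preserving version is a rescaling of (1). Step $k$ is *tuned* if $(\mu_k,\Sigma_k)\ne(0,I)$. Unrolling gives
$$x_k=\sum_{j\le k}\frac{\sigma_k^2}{\sigma_j^2}\,\tilde\sigma_j\xi_j+r_k,\qquad |r_k|\le R. \tag{2}$$
When no step is tuned, the sum has law $\mathcal N(0,\sigma_k^2I)$.

### 3.2 Shift-and-Project Programs

At low noise, the denoiser is close to $\pi$ (see Permenter and Yuan [2024]). A tuned step followed by a block of untuned steps therefore translates the sample and projects it back to $S$.

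Fix $y_0\in S$ with $|y_0|=R$. A *program* is a finite sequence of independent, possibly degenerate, Gaussian vectors $\zeta_1,\dots,\zeta_n$. It runs as
$$y_j=\pi(y_{j-1}+\zeta_j),$$
and *fails* if some $y_{j-1}+\zeta_j$ is not regular. It is *$\varepsilon$-accurate* for a law $q$ if it can be coupled with $y^\star\sim q$ so that
$$\mathbb P(\text{failure or }|y_n-y^\star|>\varepsilon)\le\varepsilon.$$
Appendix A shows that (1) can simulate every program.

To first order, a small shift $u$ moves a point along the tangential part $X_u$ of $u$. This is not enough: on a sphere, the $X_u$ generate only Möbius transformations. We also use the second-order motion left by shifting by $u$ and then by $-u$. These motions sum to zero over an orthonormal basis, so each of them can be reversed.

## 4 Universality Analysis

**Assumption 4.1.** The support $S$ of $p$ is a closed manifold.

**Assumption 4.2.** The schedule satisfies $\sigma_0\ge1$ and $\gamma_k\ge\rho$ for a fixed $\rho\in(0,1)$.

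**Theorem 4.3.** *Suppose Assumptions 4.1 and 4.2 hold, and let $\varepsilon>0$. There are $n$ and $\sigma_*>0$, depending only on $p,\rho,\varepsilon$, with the following property. For every schedule with $\sigma_K\le\sigma_*$ and every probability law $q$ on $S$, one can tune at most $n$ steps so that*
$$W_2(\operatorname{law}(x_K),q)\le\varepsilon.$$
*Moreover, $\Sigma_k=I$ at every step but one. At that step, $\Sigma_k$ is a multiple of $I$ if $S$ does not split, and is $I$ plus a rank-one matrix if it does.*

The main ingredient is deterministic.

**Theorem 4.4.** *Let $M$ be a closed manifold that does not split. Let $\lambda$ be a Borel probability on $M$, let $\Psi:M\to M$ be Borel, and let $\varepsilon>0$. There are $u_1,\dots,u_n\in\mathbb R^d$ such that, for all $x$ outside a set of $\lambda$-measure at most $\varepsilon$,*
$$\big|\pi(\cdots\pi(\pi(x+u_1)+u_2)\cdots+u_n)-\Psi(x)\big|\le\varepsilon,$$
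*with every projection taken at a regular point. If $m\ge2$, the $u_j$ can be taken arbitrarily short.*

The hypothesis is necessary, since on a product these compositions act factor by factor. The next theorem covers the denoiser of an empirical distribution.

**Theorem 4.5.** *Let $d\ge2$, and let $S$ consist of $N\ge2$ points such that distinct pairs have non-parallel differences. Then the approximation statement of Theorem 4.3 holds with $n=\binom N2+1$ and scalar covariances.*

The condition holds almost surely for independent samples from a density. Two obstructions complement these results.

**Theorem 4.6.** *Let $p$ be compactly supported.*

*(a) If $p=p_1\otimes p_2$ in an orthogonal decomposition and all $\Sigma_k$ are block diagonal, then every $W_2$-limit of output laws is a product law.*

*(b) Fix $s>0$. Every $W_2$-limit $q$ of output laws with $\sigma_K\ge s$, for arbitrary $K$, schedules and parameters, satisfies*
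$$\operatorname{Var}_qf\le e^{2R^2/s^2}\big(R+\sqrt{\operatorname{tr}\operatorname{Cov}q}\big)^2\,\mathbb E_q|\nabla f|^2\qquad(f\in C_c^\infty).$$
*In particular, the support of $q$ cannot be compact and disconnected. The same holds with no restriction on $\sigma_K$ when the data law is $p*\mathcal N(0,s^2I)$.*

The proofs are in Appendix C.

**Remark.** Take any $W_2$-continuous objective, such as an expected Lipschitz score plus a continuous diversity term. By Theorem 4.3, constant parameters asymptotically do as well as any method that generates samples on $S$, including state-dependent ones. The suspicion of Lyu et al. is thus false for closed manifolds in the low-noise limit. By Theorem 4.6(b), a real restriction appears as soon as the data are blurred by Gaussian noise.

## 5 Conclusion and Future Work

State-independent Gaussian noise can steer a frozen sampler toward any distribution on a closed data manifold. This is a result about expressiveness. It gives no rate for $n$ or $\sigma_*$, and does not show that a black-box optimizer finds the parameters. The tuned means are of order $1/\tilde\sigma_k$, so the denoiser is queried outside its training distribution. A learned denoiser is covered if it is bounded by $R$ and tends to $\pi$ locally uniformly on the regular points. Rates, manifolds with boundary and general disconnected supports remain open.

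# Appendix

## A Derivation of Programs from the Sampler

Here $S$ is a closed manifold or a finite set with at least two points.

**Lemma A.1.** *Let $Q\subset\mathbb R^d$ be compact. For large $s$, all points $x+sy_0$ with $x\in Q$ are regular, and $\pi(x+sy_0)\to y_0$ uniformly. If $x-y_0$ is normal to $S$ at $y_0$, then $\pi(x+sy_0)=y_0$ for large $s$.*

*Proof.* The nearest points minimize $|z-x|^2/2s-\langle y_0,z\rangle$. This tends to $-\langle y_0,z\rangle$ in $C^2(S)$, uniformly on $Q$. The limit has a unique nondegenerate minimum at $y_0$, because $\langle y_0,y_0-z\rangle\ge|z-y_0|^2/2$ on $S$. Such a minimum persists under small $C^2$ perturbations and remains the only critical point near $y_0$. In the last case, $y_0$ is itself critical. ∎

For $\theta\in(0,1)$, a *block* is a run of steps $i+1,\dots,l$ with $\rho\theta\le\sigma_l^2/\sigma_i^2\le\theta$.

**Lemma A.2.** *Fix $\theta$ and a compact set $Q$ of regular points. If an untuned block starts at $x_i=x\in Q$, then*
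$$x_l-\pi(x)-(\sigma_l^2/\sigma_i^2)(x-\pi(x))\to0$$
*in probability as $\sigma_i\to0$, uniformly in $x$ and the schedule.*

*Proof.* Let $U$ be a compact neighbourhood of the segments $[x,\pi(x)]$, $x\in Q$, consisting of regular points. Then $\pi$ is $\ell$-Lipschitz on $U$ for some $\ell$.

We first check that $D_\sigma\to\pi$ uniformly on $U$. Given $\kappa>0$, compactness gives $c,r>0$ with the following property. For $x\in U$ and $z\in S$, the excess $|z-x|^2-|\pi(x)-x|^2$ is at least $2c$ if $|z-\pi(x)|\ge\kappa$, and at most $c$ if $|z-\pi(x)|\le r$. Balls of radius $r$ centred on $S$ have $p$-mass bounded below. So the posterior mass at distance at least $\kappa$ from $\pi(x)$ is $O(e^{-c/2\sigma^2})$.

The points $\bar x_k=\pi(x)+(\sigma_k^2/\sigma_i^2)(x-\pi(x))$ solve (1) with no noise and with $\pi$ in place of $D$. Put
$$\eta=\sup_{\sigma\le\sigma_i}\sup_U|D_\sigma-\pi|,\qquad \omega=\max_{k\le l}\Big|\sum_{i<j\le k}\tilde\sigma_j\xi_j\Big|.$$
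Since $\tilde\sigma_j^2\le\sigma_{j-1}^2-\sigma_j^2$, Doob's inequality gives $\mathbb E\omega^2\le4d\sigma_i^2$. While the earlier iterates lie in $U$,
$$|x_k-\bar x_k|\le\omega+\sum_{i<j\le k}(1-\gamma_j)\big(\eta+(\ell+1)|x_{j-1}-\bar x_{j-1}|\big).$$
Also $\sum_j(1-\gamma_j)\le\Lambda:=\log(1/(\rho\theta))$. Gronwall's inequality bounds the error by $(\omega+\Lambda\eta)e^{(\ell+1)\Lambda}$. This tends to zero in probability, and when it is small the iterates never leave $U$. ∎

**Lemma A.3.** *Let $\zeta_1,\dots,\zeta_n$ be $\varepsilon$-accurate for $q$. There are a constant vector $\zeta_0$ and $\sigma_*>0$ with the following property. Under Assumption 4.2 with $\sigma_K\le\sigma_*$, adding $\zeta_0,\dots,\zeta_n$ to the untuned noise at suitable steps gives*
$$W_2(\operatorname{law}(x_K),q)\le3\varepsilon+2R\sqrt{3\varepsilon}.$$

Adding $\zeta_j$ at step $k$ means setting $\mu_k=\mathbb E\zeta_j/\tilde\sigma_k$ and $\Sigma_k=I+\operatorname{Cov}(\zeta_j)/\tilde\sigma_k^2$.

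*Proof.* The non-failing values of $(\zeta_1,\dots,\zeta_n)$ form an open set. Pass to a compact subset $\mathcal E$, losing probability at most $\varepsilon$. By compactness there are $\kappa>0$ and a compact set $Q$ of regular points such that, on $\mathcal E$, every sequence with
$$|y_0'-y_0|\le2\kappa,\qquad |y_j'-\pi(y_{j-1}'+\zeta_j)|\le\kappa$$
has all $y'_{j-1}+\zeta_j\in Q$ and $|y_n'-y_n|\le\varepsilon$.

By Lemma A.1, choose $\zeta_0$ so that the closed ball of radius $R+1$ about $\zeta_0$ is regular and projects within $\kappa$ of $y_0$. Add this ball to $Q$. Choose $\theta$ with
$$\theta\max_{x\in Q}|x-\pi(x)|\le\kappa/2,\qquad \theta\sum_{j=0}^n\|\zeta_j\|_{L^2}\le\varepsilon/2.$$

For small $\sigma_K$, divide the end of the schedule into consecutive blocks $0,\dots,n$, working backward from $K$. Block $0$ starts at squared noise level at most $\sigma_K^2(\rho\theta)^{-n-1}$. Add $\zeta_j$ to the state from which block $j$ starts.

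By (2), the state just before $\zeta_0$ is added has norm at most $R+1$ with probability tending to one. On $\mathcal E$, Lemma A.2 then shows that the block outputs form a sequence $(y'_j)$ as above, with probability tending to one. Hence $\mathbb P(|x_K-y^\star|>2\varepsilon)\le3\varepsilon$ for small $\sigma_K$. By (2) and the choice of $\theta$, we also have $\|x_K-r_K\|_{L^2}\le\varepsilon$ for small $\sigma_K$. Since $|r_K-y^\star|\le2R$, the bound follows. ∎

## B Technical Lemmas

Throughout this appendix, $M$ is a closed manifold that does not split. We use four classical results.

- **Ambrose–Singer and de Rham.** Suppose every parallel translate of $V\subset T_xM$ is invariant under the curvature operators. Then the universal cover of $M$ is a Riemannian product, with factors tangent to the translates of $V$ and $V^\perp$.
- **Moore's lemma** [Moore, 1971]. An isometric immersion of a connected Riemannian product into $\mathbb R^d$ whose second fundamental form vanishes on mixed pairs is a product of immersions into orthogonal subspaces.
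- **Cartan's theorem** [Singer and Sternberg, 1965; Guillemin et al., 1967]. Let $\mathfrak a$ be an infinite-dimensional Lie algebra of polynomial vector fields on $\mathbb C^m$, graded by degree. Suppose it contains the constant fields and its linear fields act irreducibly. Then $\mathfrak a$ consists either of all polynomial fields, or of those preserving a constant volume or symplectic form, exactly or up to a constant factor. In the latter cases, all its elements have constant divergence.
- **Linearization** [Sternberg, 1957]. Near a zero with linear part $I$, a smooth vector field equals $y\mapsto y$ in suitable smooth coordinates.

Write $\pi_u(x)=\pi(x+u)$. Fix any $\delta>0$ so small that points within $\delta$ of $M$ are regular and $\pi_u$ is a diffeomorphism of $M$ for $|u|<\delta$. Let $\Gamma$ be the uniform closure of the finite compositions of these maps. It is a semigroup. Define
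$$G=\{g\in\operatorname{Diff}(M):g,g^{-1}\in\Gamma\},\qquad \mathfrak g=\{Z\text{ smooth}:e^{tZ}\in G\text{ for all }t\}.$$
Then $G$ is a group, and $g_*\mathfrak g=\mathfrak g$ for $g\in G$.

Let $X_u(x)$ be the projection of $u$ onto $T_xM$. It is the gradient of the height function $\langle u,\cdot\rangle$, and $\nabla_wX_u=A_uw$. Put $Y_{u,v}=A_uX_v$.

**Lemma B.1.** *The set $\mathfrak g$ is a Lie algebra containing all $X_u$ and $Y_{u,v}$. For each piecewise smooth path from $x$ to $x'$, some $g\in G$ has $g(x)=x'$ and $dg_x$ equal to parallel transport along the path.*

*Proof.* Suppose $F_t\in\Gamma$ and $F_t(x)=x+tZ(x)+o(t)$ uniformly as $t\downarrow0$. Convergence of Euler's method gives $e^{tZ}=\lim_N(F_{t/N})^N\in\Gamma$ for $t\ge0$. Applied to products and commutators of flows, this shows that $\mathfrak g$ is a Lie algebra.

Put $y(t)=\pi_{tu}(x)$. The vector $\nu=x+tu-y$ is normal at $y$, and equals the normal part of $tu$ up to $O(t^2)$. Taking the tangential part of $\nu'=u-y'$ gives $(I-A_\nu)y'=X_u(y)$. Thus $y'=X_u(y)+tY_{u,u}(y)+O(t^2)$, and
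$$\pi_{tu}(x)=e^{tX_u}(x)+\tfrac12t^2Y_{u,u}(x)+O(t^3),$$
$$\pi_{-tu}(\pi_{tu}(x))=x+t^2Y_{u,u}(x)+O(t^3).$$
So $X_u\in\mathfrak g$, and the forward flow of $Y_{u,u}$ lies in $\Gamma$.

The sum $\sum_iY_{e_i,e_i}(x)$ does not depend on the orthonormal basis $(e_i)$ of $\mathbb R^d$. Each term vanishes if $e_i$ is tangent or normal at $x$, so the sum is zero. Hence $-Y_{e_1,e_1}=\sum_{i\ge2}Y_{e_i,e_i}$ also has its forward flow in $\Gamma$, and $Y_{u,u}\in\mathfrak g$. Polarization and $[X_v,X_u]=Y_{u,v}-Y_{v,u}$ give $Y_{u,v}\in\mathfrak g$.

For a path $c$, the flow of the time-dependent field $X_{c'(t)}$ lies in $G$, by piecewise constant approximation. It carries $c(0)$ along $c$. Its differential is parallel along $c$, because $\nabla X_{c'(t)}=A_{c'(t)}=0$ at $c(t)$. ∎

Use orthogonal projection onto $T_xM$ as a coordinate $y$ centred at $x$. Let $\mathfrak a_x^k$ consist of the degree-$k$ Taylor terms of those $W\in\mathfrak g$ with $W=O(|y|^k)$. Then $\mathfrak a_x=\bigoplus_k\mathfrak a_x^k$ is a graded Lie algebra of polynomial fields containing the constants. For $g\in G$, the map $dg_x$ carries $\mathfrak a_x$ onto $\mathfrak a_{gx}$.

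For $a\in T_xM$, the normal part of $a$ at $y$ is $-\mathrm{II}(y,a)+O(|y|^2)$. Expanding $X_\nu$, $Y_{a,b}$ and $Y_{a,\nu}$, with $a,b$ tangent and $\nu$ normal at $x$, gives
$$A_\nu y\in\mathfrak a_x^1,\qquad A_{\mathrm{II}(y,a)}b\in\mathfrak a_x^1,\qquad A_{\mathrm{II}(y,a)}A_\nu y\in\mathfrak a_x^2. \tag{3}$$

Fix $h\in\mathbb R^d$ whose height function is Morse on $M$, as almost every $h$ is. Let $x_-$ be a minimum and $x_+$ a maximum. At both points $h$ is normal, and $A_h(x_-)\succ0$ while $A_h(x_+)\prec0$.

**Lemma B.2.** *The algebra $\mathfrak a_x^1$ acts irreducibly on $T_xM\otimes\mathbb C$.*

*Proof.* Suppose $V\subset T_xM$ is a proper nonzero invariant subspace. By Lemma B.1, each parallel translate $V'\subset T_{x'}M$ is invariant under $\mathfrak a^1_{x'}$. By (3),
$$\langle\mathrm{II}(w,a),\mathrm{II}(b,e)\rangle=0\qquad(w\in V',\ e\in V'^\perp,\ a,b\in T_{x'}M).$$
The Gauss equation shows that the curvature operators preserve $V'$. Taking $a=e$ and $b=w$ gives $\mathrm{II}(w,e)=0$. So the universal cover is a Riemannian product, and its immersion in $\mathbb R^d$ satisfies Moore's lemma. Its image $M$ therefore splits, a contradiction.

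The real action is thus irreducible. If the complex action were reducible, $\mathfrak a_x^1$ would commute with some $J$ satisfying $J^2=-I$. Put $A=A_{\mathrm{II}(w,a)}$ for tangent $w,a$. By (3), $J$ commutes with $A$, and $JA=A_{\mathrm{II}(Jw,a)}$ is symmetric. Then $0\preceq(JA)^2=-A^2$, so $A=0$. Hence $|\mathrm{II}(w,a)|^2=\langle Aw,a\rangle=0$ for all $w,a$. This is false at $x_-$, and $G$ is transitive. ∎

**Lemma B.3.** *The algebra $\mathfrak a_x$ is infinite-dimensional.*

*Proof.* Otherwise $\mathfrak a_x^r=0$ for some $r\ge1$ and, by transitivity, for all $x$. The spaces $\{j^rW(x):W\in\mathfrak g\}$ have constant dimension and are spanned by smooth sections, so they form a vector bundle. On each fibre, passing to the $(r-1)$-jet is injective. By compactness, $|j^rW|\le C|j^{r-1}W|$ on $M$ for all $W\in\mathfrak g$. Gronwall's inequality along paths shows that $W$ is determined by its $(r-1)$-jet at any one point. In particular, $\mathfrak g$ is finite-dimensional.

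Suppose $Z\in\mathfrak g$ vanishes at $x$ with symmetric linear part $L$, whose eigenvalues $\beta_i$ are positive. The operator $W\mapsto[W,Z]$ on $\mathfrak g$ preserves the filtration by order of vanishing at $x$. On $\mathfrak a_x^k$ it acts by $P\mapsto LP-DP\cdot Ly$. Its eigenvalues there have the form $\beta_i-\beta_{j_1}-\dots-\beta_{j_k}$, and every $\beta_i$ occurs for $k=0$. So $\|L\|$ is the largest eigenvalue of this operator. It is therefore the same at all such zeros of $Z$.

Apply this to $Z=Y_{h,h}+sX_h$ with $|s|$ small. At both $x_\pm$, its linear part is $A_h^2+sA_h\succ0$. With $\alpha_\pm=\|A_h(x_\pm)\|>0$, we obtain
$$\alpha_-^2+s\alpha_-=\alpha_+^2-s\alpha_+$$
for all small $s$. The left side increases in $s$ and the right side decreases, a contradiction. ∎

**Lemma B.4.** *Every finite jet of a vector field at any point of $M$ is realized in $\mathfrak g$.*

*Proof.* By transitivity we may work at $x=x_-$. Let $(e_i)$ be an orthonormal eigenbasis of $A_h$, with eigenvalues $\lambda_i>0$. By (3), the fields $P_j(y)=A_{\mathrm{II}(y,e_j)}A_hy$ lie in $\mathfrak a_x^2$. Differentiation gives
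$$\sum_j\lambda_j(\operatorname{div}P_j)(e_j)=\sum_{i,j}\lambda_j^2|\mathrm{II}(e_i,e_j)|^2+\Big|\sum_i\lambda_i\mathrm{II}(e_i,e_i)\Big|^2>0.$$
So some $P_j$ has nonconstant divergence. By Lemmas B.2 and B.3 and Cartan's theorem, $\mathfrak a_x\otimes\mathbb C$ contains all polynomial fields. Hence $\mathfrak a_x$ contains all real ones. A given jet can now be matched one degree at a time. ∎

**Lemma B.5.** *If $m\ge2$, then $G$ acts transitively on ordered $N$-tuples of distinct points, for every $N$. If $m=1$, it acts transitively on tuples with a given cyclic order.*

*Proof.* We first claim that for $x\ne x'$ and any $k$, some $W\in\mathfrak g$ has $j^kW(x)=0$ and $W(x')\ne0$. Suppose instead that
$$j^kW(x)=0\ \Longrightarrow\ W(x')=0\qquad(W\in\mathfrak g). \tag{4}$$
Let $Z\in\mathfrak g$ vanish at $x$, and put $v=Z(x')$. The operator $\operatorname{ad}Z$ acts on $k$-jets at $x$. Let $\chi$ be its monic characteristic polynomial, of degree $r$. By Cayley–Hamilton and (4), $\chi(\operatorname{ad}Z)W$ vanishes at $x'$ for every $W\in\mathfrak g$. By Lemma B.4, choose $W=\langle v,y\rangle^rv+O(|y|^{r+1})$ at $x'$. The value of $\chi(\operatorname{ad}Z)W$ there is $r!\,|v|^{2r}v$, so $v=0$.

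Taking $Z=X_\nu$ for all $\nu$ normal at $x$ gives $T_xM=T_{x'}M$. Property (4) passes to $(gx,gx')$ for $g\in G$, so $X_u(gx)=X_u(gx')$ for all $u$. The flows of the $X_u$ therefore preserve the difference of the two points. These flows can move $x$ anywhere in $M$, so $M+(x'-x)\subset M$. This contradicts boundedness and proves the claim.

Now let $x_1,\dots,x_N,x'$ be distinct, and let $v\in T_{x'}M$. Choose $W_i\in\mathfrak g$ with $j^NW_i(x_i)=0$ and $v_i=W_i(x')\ne0$. Choose a linear form $\ell$ with all $\ell(v_i)\ne0$, and $W\in\mathfrak g$ with
$$W=\frac{\ell(y)^N}{N!\prod_i\ell(v_i)}\,v+O(|y|^{N+1})\quad\text{at }x'.$$
Then $(\operatorname{ad}W_1)\cdots(\operatorname{ad}W_N)W$ equals $v$ at $x'$ and vanishes at every $x_i$.

So $\mathfrak g$ takes arbitrary values on any finite set. By the inverse function theorem, the orbits of $G$ on tuples of distinct points are open, and hence are unions of connected components. The space of tuples is connected for $m\ge2$. For $m=1$, its components are the cyclic orders. ∎

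**Lemma B.6.** *There is a coordinate ball $\mathcal U\subset M$ with the following property. Given finitely many disjoint closed cubes in $\mathcal U$, some $g\in G$ maps each cube into any prescribed neighbourhood of its centre.*

*Proof.* Choose $Z\in\mathfrak g$ with a zero of linear part $I$, and a coordinate ball $\mathcal U$ on which $Z(y)=y$. For a homogeneous polynomial field $P$ of degree $k$, choose $W\in\mathfrak g$ with $W=P+O(|y|^{k+1})$. For $t\ge0$, the field $e^{(k-1)t}(e^{tZ})_*W\in\mathfrak g$ equals $e^{kt}W(e^{-t}y)$ on $\mathcal U$. It tends to $P$ uniformly on compact subsets as $t\to\infty$.

By the Weierstrass theorem, for any $\eta>0$ some field in $\mathfrak g$ is within $\eta$ of $c_j-y$ on the cube with centre $c_j$, for every $j$. For small $\eta$, its forward flow maps each cube into itself. After a long time, the image lies within $2\eta$ of $c_j$ in the sup norm. ∎

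**Lemma B.7.** *If $m=1$, any tuple of distinct points can be sent to any other of the same length by composing elements of $G$ with maps $\pi_u$, projecting only at regular points.*

*Proof.* Let $\tau$ be a unit tangent at $y_0$. The function $\langle z-y_0,\tau\rangle$ changes sign at $y_0$, so it has another zero $x'$ on the closed curve. Take $u=sy_0$ with $s$ large. By Lemma A.1, both $y_0+u$ and $x'+u$ are regular and project to $y_0$. The derivative of $\pi_u$ at $y_0$ is $(1-A_u)^{-1}>0$, so $\pi_u$ preserves order on a short arc around $y_0$.

Select one point of the tuple. By Lemma B.5, move it to $x'$ and move the others into the short arc, with $y_0$ in any prescribed gap between them. Applying $\pi_u$ inserts the selected point into that gap. Such insertions produce every cyclic order, and Lemma B.5 finishes the proof. ∎

## C Proofs of the Theorems

### C.1 Proof of Theorem 4.4

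*Step 1: move most of the mass into $\mathcal U$.* Under the Morse gradient flow of $X_h$, every point outside a null set $\mathcal Z\subset M$ converges to one of finitely many local maxima. Since $\pi$ is a submersion, Fubini's theorem gives $|w|<\delta$ with $\lambda(\pi_w^{-1}\mathcal Z)=0$. By Lemma B.5, some $g_1\in G$ moves all the local maxima into $\mathcal U$. For large $t$, the diffeomorphism $f=g_1\circ e^{tX_h}\circ\pi_w\in\Gamma$ satisfies $f_*\lambda(\mathcal U)>1-\varepsilon$.

*Step 2: discretize.* By Lusin's theorem, $\Psi\circ f^{-1}$ is continuous on a compact $C\subset\mathcal U$ with $f_*\lambda(C)>1-\varepsilon$. Take a fine grid whose hyperplanes are $f_*\lambda$-null, and slightly shrink the cells that meet $C$. This gives disjoint closed cubes $Q_j\subset\mathcal U$ with centres $c_j$, and points $z_j\in M$, such that
$$f_*\lambda\Big(C\cap\bigcup_jQ_j\Big)>1-\varepsilon,\qquad |\Psi\circ f^{-1}-z_j|<\varepsilon/3\ \text{ on }C\cap Q_j.$$
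After a small perturbation, the $z_j$ are distinct.

*Step 3: contract and move.* Lemma B.5 or B.7 gives a composition $g_3$ with $g_3(c_j)=z_j$. On a small neighbourhood of $c_j$, it projects only at regular points and takes values within $\varepsilon/3$ of $z_j$. Having fixed $g_3$, use Lemma B.6 to choose $g_2\in G$ that maps each $Q_j$ into this neighbourhood.

In $g_3\circ g_2\circ f$, replace each factor from $\Gamma$ by a close finite composition of maps $\pi_u$ with $|u|<\delta$. On the compact set $f^{-1}(\bigcup_jQ_j)$, close enough replacements preserve regularity and change the result by at most $\varepsilon/3$. If $m\ge2$, all factors lie in $\Gamma$, and $\delta$ was arbitrarily small. ∎

### C.2 Proof of Theorem 4.3

The laws on $S$ form a $W_2$-compact set, so it suffices to treat each $q$ in a finite net. By Lemma A.3, we need arbitrarily accurate programs in which only $\zeta_1$ is random. We use the fact that an atomless Borel law can be pushed onto $q$ by a Borel map.

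Suppose $S$ does not split. Take $\zeta_1\sim\mathcal N(0,\eta^2I)$, with $\eta$ so small that $\Omega=\{|\zeta_1|<\delta\}$ has probability at least $1-\varepsilon/2$. Given $\Omega$, the law $\lambda$ of $y_1$ is atomless, since $\pi$ is a submersion. Choose $\Psi$ with $\Psi_*\lambda=q$, and append the shifts of Theorem 4.4 at accuracy $\varepsilon/2$. Let $y^\star=\Psi(y_1)$ on $\Omega$, and let $y^\star$ be an independent draw from $q$ otherwise. This program is $\varepsilon$-accurate.

Suppose $S=M_1\times\dots\times M_r$, where no factor splits. Choose $v=(v_1,\dots,v_r)\in T_{y_0}S$ with every $v_i\ne0$. On a small interval $|t|\le\delta'$, the point $y_0+tv$ is regular and each component $c_i(t)$ of its projection is injective in $t$. Take $\zeta_1=tv$ with $t\sim\mathcal N(0,\eta^2)$, so that $\Omega=\{|t|\le\delta'\}$ has probability at least $1-\varepsilon/2$.

Choose a Borel map $\psi=(\psi_1,\dots,\psi_r)$ pushing the law of $t$ given $\Omega$ onto $q$. In $M_i$, apply Theorem 4.4 at accuracy $\varepsilon/2r$ to the conditional law of $c_i(t)$ and the map $\psi_i\circ c_i^{-1}$, extended by a constant. Pad the resulting sequences with zero shifts and run them simultaneously. This is valid because projection onto $S$ acts factor by factor. With $y^\star=\psi(t)$ on $\Omega$ and an independent draw otherwise, the program is $\varepsilon$-accurate. ∎

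### C.3 Proof of Theorem 4.5

Order the edges $e_1,\dots,e_{N-1}$ of a Euclidean minimum spanning tree of $S$ by nondecreasing length. Let $\mathcal F_j$ be the forest on $S$ with the first $j$ edges. Two points at distance less than $|e_j|$ lie in the same tree of $\mathcal F_{j-1}$.

*One move.* Let $e_j=\{a,b\}$ and $u_0=(b-a)/2$. If $x\in S$ and $z$ is a nearest point to $x+u_0$, then $|z-x-u_0|\le|u_0|$. So either $|z-x|<|e_j|$ or $z-x=b-a$, and the latter forces $x=a$. Thus, for $x\ne a$, all nearest points lie in the tree of $x$ in $\mathcal F_{j-1}$.

The nearest points to $a+u_0$ are exactly $a$ and $b$. Indeed, any other point at least as close would be at distance less than $|e_j|$ from both, which would join them in $\mathcal F_{j-1}$.

Small changes of $u_0$ create no new nearest points. Choose $u\in u_0+(b-a)^\perp$ near $u_0$ so that no $x+u$ with $x\in S$ lies on the bisector of a pair other than $\{a,b\}$. This is possible because those bisectors are not parallel to $(b-a)^\perp$. For $x\ne a$, the point $x+u$ is then regular, since $a$ and $b$ cannot both lie in the tree of $x$.

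Take $\zeta\sim\mathcal N(u+\eta c(b-a),\eta^2I)$ and let $\eta\to0$. In the limit, $a$ moves to $b$ with a probability that ranges over $(0,1)$ as $c$ varies, and otherwise stays. Every other point moves deterministically within its tree of $\mathcal F_{j-1}$. Letting $c\to\pm\infty$ also gives the probabilities $0$ and $1$.

*Induction.* Suppose each tree of $\mathcal F_j$ carries one atom, whose mass is the $q$-mass of that tree. This holds initially for $j=N-1$. Walk the atom in the tree containing $e_j$ to an endpoint of $e_j$, using at most $j-1$ moves of probability one along edges of $\mathcal F_{j-1}$. Then use one move along $e_j$ to divide its mass in the required ratio. All other atoms stay in their trees, so the property now holds for $j-1$.

At $j=0$ the law is $q$, after at most $\sum_jj=\binom N2$ moves. Approximating each limiting move gives arbitrarily accurate programs. Lemma A.3 and compactness finish the proof. ∎

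### C.4 Proof of Theorem 4.6

(a) The denoiser acts factor by factor, and the two blocks of noise are independent. So the two blocks of $x_K$ are independent, and this passes to limits.

(b) The Jacobian of $D_\sigma$ is the posterior covariance divided by $\sigma^2$, so its norm is at most $R^2/\sigma^2$. Step $k$ is therefore Lipschitz with constant
$$\gamma_k+(1-\gamma_k)R^2/\sigma_{k-1}^2=\gamma_k\big(1+R^2(\sigma_k^{-2}-\sigma_{k-1}^{-2})\big).$$
Telescoping gives $\|\partial x_K/\partial x_k\|\le(\sigma_K^2/\sigma_k^2)e^{R^2/s^2}$. The Gaussian Poincaré inequality yields
$$\operatorname{Var}f(x_K)\le e^{2R^2/s^2}\Big(\sum_k\frac{\sigma_K^4}{\sigma_k^4}\tilde\sigma_k^2\operatorname{tr}\Sigma_k\Big)\mathbb E|\nabla f(x_K)|^2.$$
By (2), the sum in parentheses equals $\operatorname{tr}\operatorname{Cov}(x_K-r_K)$, which is at most $(R+\sqrt{\operatorname{tr}\operatorname{Cov}x_K})^2$. The inequality passes to $W_2$-limits. If the support of $q$ is compact and disconnected, it fails for an $f$ that equals $1$ near one part and $0$ near the rest.

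Finally, the denoiser of $p*\mathcal N(0,s^2I)$ is
$$x\mapsto\frac{s^2x+\sigma^2D_{\sqrt{s^2+\sigma^2}}(x)}{s^2+\sigma^2}.$$
Substituting it in (1) gives the recursion for $p$ with noise levels $\sqrt{s^2+\sigma_k^2}\ge s$ and rescaled Gaussian parameters. ∎

## D Related Background

### D.1 Control of Diffusion Noise

Domingo-Enrich et al. [2024] and Eyring et al. [2025] reach reward-tilted laws by learning a function of the state or of the initial noise. Behjoo and Zhang [2026] study noise schedules for frozen models that preserve the output law when the score is exact. Our controls are unconditional Gaussians with no compensating drift. Theorem 4.6(b) adapts two known ideas: Lipschitz bounds along the heat flow [Mikulincer and Shenfeld, 2023], and the inability of Lipschitz images of Gaussians to separate modes [Salmona et al., 2022].

### D.2 Ensemble Control and Universal Approximation

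The closest results on manifolds that we know are those of Agrachev and Sarychev [2020]. They cover generic vector fields for a fixed number of points, and explicit universal systems on $\mathbb R^d$, tori and the two-sphere. In $\mathbb R^d$ with $d\ge2$, [NF] shows that a fixed field is universal under full affine control exactly when it is nonprojective and has nonconstant divergence. Lemmas B.3 and B.4 exclude the analogous degeneracies. Theorem 4.4 uses translations only, and decides universality for every closed submanifold.

Interpolation does not imply approximation in general [Cheng et al., 2023], which is why Lemma B.6 is needed. Contracting cells and then moving their centres is a standard device; see Ruiz-Balet and Zuazua [2021]. The link between the fields $X_u$ and parallel transport comes from gradient Brownian flows [Elworthy et al., 1999]. The first step of Lemma B.5 is an elementary analogue of the uniqueness of the primitive subalgebra in Guillemin [1970].
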